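# Optimal Convergence Rates for Discrete Sampling using Product Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the chain of Gotovos, Hassani, Krause and Jegelka, which combines the Gibbs sampler with Metropolis proposals from a mixture of product distributions. Their guarantee is a spectral gap of $\Omega(\ln n/n)$ and a mixing time of $O(n^2)$ for the Curie–Weiss model at one temperature. We prove a gap of $\Omega(\ln^2 n/n)$ and a worst-case mixing time of $O(n\ln n)$ for every Ising model whose interaction matrix has bounded Frobenius norm, using an explicit mixture of polynomial size. This covers all dense models at any fixed temperature, with couplings of both signs and arbitrary fields. The gap bound survives the addition of any positive semidefinite interaction of bounded rank. Both rates are optimal for the class, even among mixtures of $e^{\sqrt n/30}$ components.

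## 1 INTRODUCTION

At low temperature, an Ising model may have several modes between which the Gibbs sampler needs exponentially many steps to travel. Gotovos et al. (2018) proposed adding a global move, the $\mathrm M^3$ sampler, which draws a candidate from a mixture of product distributions and applies a Metropolis correction. Their main theorem concerns the zero-field Curie–Weiss model at inverse temperature $\ln n$. It states that the combined chain has spectral gap $\Omega(\ln n/n)$, from which they derive a mixing time of $O(n^2\ln(1/\epsilon))$.

That model has two known, symmetric modes. It is not clear from it what the method can achieve when the modes are unknown or degenerate, or when the interaction has full rank. Nor is the right rate clear. Testing on a single spin shows that the Gibbs sampler always has gap at most $1/n$, so any better rate has to come from the way the two moves interact.

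In this paper, we determine the optimal rates for interaction matrices $J$ with $\|J\|_F\le K$. The class includes every model with $|J_{ij}|\le K/n$, such as random-field Curie–Weiss models, Hopfield networks with boundedly many patterns, and ferromagnets or antiferromagnets on arbitrary dense graphs.

**Contributions.**

- We construct a mixture of $n^{O(K^2)}$ products for which the combined chain has gap $\Omega(\ln^2n/n)$ and mixes from every state in $O(n\ln n)$ steps.
- We extend the gap bound to models with an additional positive semidefinite low-rank part of any strength. On the model of Gotovos et al., the gap becomes constant.
- We show that both rates, and the order $K^2$ of the exponent, are best possible.

**Related work.** The Gibbs sampler mixes rapidly when the spectrum of $J$ has width less than one (Eldan et al., 2022; Anari et al., 2022). At low temperature, rapid mixing is known within a phase or from special initial states (Levin et al., 2010; Gheissari and Sinclair, 2022; Paliy and Sohn, 2026).

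The closest work is that of Koehler et al. (2022). They discretize a Hubbard–Stratonovich transform along the large eigenvectors of $J$, and combine simulated tempering with a variational step. This yields a polynomial-time sampler for a class that includes bounded Frobenius norm. Koehler et al. (2024) use the same decomposition to show that the Gibbs sampler converges when initialized from samples of the target. We borrow this discretization. Neither paper analyzes independent proposals, and both rely on a gap of order $1/n$ within each piece. Our bounds count steps of the chain. A global step with $r$ components costs $O(nr)$ operations, and we do not claim a better total running time than theirs.

Eldan and Gross (2018) and Austin (2019) approximate mean-field measures by product mixtures in transportation distance, which does not control acceptance probabilities. Lee (2024) uses a single variational product proposal when $\|J\|_F$ is small.

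Our proofs use three further known ideas. Centering spins by their conditional means comes from Chatterjee (2007); see also Lee et al. (2025). Pairing a drift condition for the local move with a minorization for the global move appears in Samsonov et al. (2022). Proving a Poincaré inequality separately on and off a good set is in the spirit of Bakry et al. (2008).

## 2 BACKGROUND

We identify subsets of $\{1,\dots,n\}$ with $\Omega=\{\pm1\}^n$. Given a symmetric matrix $J$ and $h\in\mathbb R^n$, the Ising model is
$$\pi(\sigma)=e^{F(\sigma)}/Z,\qquad F(\sigma)=\tfrac12\sigma^\top J\sigma+h\cdot\sigma .$$
The diagonal of $J$ does not affect $\pi$. We write $\mu_m$ for the product (log-modular) distribution with mean $m$, and $\mathrm{Ent}(m)$ for its entropy.

**Samplers.** The Gibbs sampler $P^{\rm G}$ resamples a uniformly chosen spin given the others. For a product mixture $q$, the $\mathrm M^3$ sampler $P^{\rm M}$ proposes $\sigma'\sim q$ and accepts with probability $\min\{1,\pi(\sigma')q(\sigma)/(\pi(\sigma)q(\sigma'))\}$. Hence, for $\sigma\ne\sigma'$,
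$$\pi(\sigma)P^{\rm M}(\sigma,\sigma')=\min\{\pi(\sigma)q(\sigma'),\ \pi(\sigma')q(\sigma)\}.\tag{1}$$
The combined chain is $P^{\rm C}=\alpha P^{\rm G}+(1-\alpha)P^{\rm M}$. Until it first accepts a proposal, it can be coupled to agree with the *lazy Gibbs chain* $\alpha P^{\rm G}+(1-\alpha)I$.

**Mixing.** A reversible chain has Dirichlet form $\mathcal E(f)=\frac12\sum\pi(\sigma)P(\sigma,\sigma')(f(\sigma)-f(\sigma'))^2$ and spectral gap $\gamma=\min_f\mathcal E(f)/\mathrm{Var}_\pi f$. Its mixing time $t_{\rm mix}(\epsilon)$ is the first time at which the total variation distance to $\pi$ is at most $\epsilon$ from every initial state (Levin and Peres, 2017). For a positive measure $\nu$, we set
$$\mathcal D_\nu(f)=\sum_{\{\sigma,\sigma'\}}\frac{\nu(\sigma)\nu(\sigma')}{\nu(\sigma)+\nu(\sigma')}\,(f(\sigma)-f(\sigma'))^2,$$
where the sum runs over the edges of the cube. Then $\mathcal E^{\rm G}=\mathcal D_\pi/n$.

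**Notation.** We use $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and put $\mathrm{dg}(B)=\sum_i|B_{ii}|$. Positive constants $c,C$ may change from line to line. In the upper bounds on mixing they depend only on the parameters $K,d,\alpha$ below, and in Proposition 1 and Lemmas 1–3 only on $K$.

## 3 THE COMBINED CHAIN

Our main result is the following. Full proofs of all statements are in the appendix.

**Theorem 1.** *Fix $K\ge1$, an integer $d\ge0$, and $\alpha\in(0,1)$, and let $n\ge n_0(K)$. Let $J=L+J_0$, where $L\succeq0$ has rank at most $d$ and $\|J_0\|_F\le K$. Let $h$ be arbitrary. There is an explicit mixture of*
$$r\le C\,(1+n\|L\|)^{d/2}\,n^{8K^2+1}$$
*product distributions for which the combined chain satisfies the following.*

*(a) $\gamma^{\rm C}\ge c\ln^2n/n$.*

*(b) If $L=0$, then $t_{\rm mix}(\epsilon)\le Cn\ln n\,\ln(1/\epsilon)$ for $\epsilon\le1/4$.*

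*(c) If $J_0=0$, then $\gamma^{\rm C}\ge c$ and $t_{\rm mix}(\epsilon)\le C\ln(1/\epsilon)$ for $\epsilon\le 1/4$.*

Part (c) follows quickly from the known discretization. The substance is in (a) and (b), where a polynomial-size mixture cannot in general dominate $\pi$ up to a constant. The central case is
$$J\text{ has zero diagonal and }\|J\|_F\le K.\tag{B}$$

Under (B), we describe the states that the proposal misses through the residual
$$\xi(\sigma)=\sigma-\tanh(J\sigma+h).$$
Call a symmetric matrix $A$ *$\tau$-flat* if it has zero diagonal, $\|A\|_F\le2K$, and $\|A\|\le4\tau$. Given such a matrix, define
$$H=\xi^\top A\xi,\qquad W=H-\theta|J\xi|^2,\qquad\theta=1/(128K^3).$$

**Proposition 1.** *Assume (B). There is $C_0=C_0(K)$ such that the following holds for $0<\tau\le1/(64K)$. Algorithm 1 returns an unnormalized mixture $\hat q_\tau$ of at most $e^{C_0/\tau}n^{8K^2+1/2}$ products, with total mass at most $C_0Z$. Moreover, for some $\tau$-flat $A$,*
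$$e^{F(\sigma)}\le\hat q_\tau(\sigma)\exp\big(C_0/\tau+W(\sigma)\big)\qquad\text{for all }\sigma\in\Omega .$$

So the proposal can be poor only where $H$ is large. The next lemma shows that the Gibbs sampler leaves this region at a rate much higher than $1/n$, whatever the temperature.

**Lemma 1.** *Assume (B), and let $A$ be $\tau$-flat with $\tau\le1$. There is $t_0=t_0(K)$ such that, for all $t\ge t_0$ and all $f$,*
$$\mathbb E_\pi f^2\le C\Big(\frac1{t^2}+\frac\tau t\Big)\mathcal D_\pi(f)+2\,\mathbb E_\pi\big[f^2\mathbf 1_{H\le t}\big].$$

For part (a), we take $t=\frac14\ln n$ and $\tau=\tau_1:=4C_0/\ln n$. The mixture then has polynomial size, and the escape rate from $\{H>t\}$ is of order $\ln^2n/n$. On $\{H\le t\}$, global moves succeed at rate at least of order $n^{-1/2}$.

A gap alone does not give part (b), since $\ln(1/\min\pi)$ is at least of order $n$. We therefore bound a hitting time. Put $\Lambda=1+4/\theta$ and $\tau_0=1/(4\Lambda)$.

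**Lemma 2.** *Assume (B), and let $A$ be $\tau_0$-flat. There is $C_1=C_1(K)$ such that $\mathcal G=\{W\le C_1\}$ has $\pi(\mathcal G)\ge1/2$. From any state, the lazy Gibbs chain avoids $\mathcal G$ up to time $t$ with probability at most $Cn(1-\alpha/n)^t$.*

This is where the term $-\theta|J\xi|^2$ is needed. In a degenerate landscape, the Gibbs sampler may drift for a long time before it approaches a mode. This term ensures that the proposal already covers the states visited on the way.

### 3.1 EXAMPLE: THE CURIE–WEISS MODEL

The model of Gotovos et al. has $h=0$ and $J=L=\frac{\ln n}n\mathbf 1\mathbf 1^\top$, so part (c) gives a constant gap. Here two components suffice.

A state with $k$ plus spins has weight $n^{-2k(n-k)/n}\le n^{-\min(k,n-k)}$, and the weights sum to at least $2$. Let $q$ be the equal mixture of the two products whose spins are positive with probability $1/(n+1)$ and $n/(n+1)$, respectively. Then
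$$q(\sigma)\ge\frac{n^{-\min(k,n-k)}}{2e}\ge\frac{\pi(\sigma)}e .$$
Hence $P^{\rm C}(\sigma,\cdot)\ge(1-\alpha)\pi/e$, and $\gamma^{\rm C}\ge(1-\alpha)/e$ for every $n$.

We do not use the original argument. Its Corollary 2 assigns a gap of order $\ln n/n$ to the Gibbs sampler restricted to $\{k<n/2\}$, whereas the test function $\mathbf 1_{\sigma_1=1}$ bounds that gap by $2/n$.

## 4 BUILDING THE PROPOSAL

Assume (B), and split the spectrum as
$$J=UU^\top+J',\qquad J'=M+S-N.$$
Here $UU^\top$ carries the eigenvalues above $1/4$, $M$ those in $(\tau,1/4]$, $S$ those in $[-\tau,\tau]$, and $-N$ those below $-\tau$. The matrix $U$ has $\ell\le16K^2$ columns, and we cover these directions by a lattice. For $\tau=\tau_1$, the rank of $M$ can be of order $\ln^2n$, which is too large for a lattice. We cover $M$ by tilts whose cost depends only on its trace.

**Lemma 3.** *There is a distribution $\psi$ on at most $e^{C/\tau}\sqrt n$ vectors in $\mathbb R^n$ such that, whenever $|z|\le2\sqrt n$,*
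$$\sum_a\psi(a)\,e^{a\cdot z-|a|^2/2}\ \ge\ e^{z^\top Mz-C/\tau}.$$

> **Algorithm 1: Spectral mixture construction**
>
> **Input:** $J,h$ satisfying (B), and a threshold $\tau$.
>
> 1. Compute $U$ and $J'$, and take $\psi$ from Lemma 3.
> 2. For each $y\in Y=\{y\in\mathbb Z^\ell:|y|_\infty\le\sqrt{Kn}+1\}$, compute
> $$\Phi(y)=-\tfrac12|y|^2+\max_{m\in[-1,1]^n}\big\{\tfrac12m^\top J'm+(h+Uy)\cdot m+\mathrm{Ent}(m)\big\},$$
> the maximizer $m_y$, and $g_y=U^\top m_y-y$.
> 3. Let $\mu_{y,a}$ be the product distribution proportional to $\mu_{m_y}(\sigma)e^{a\cdot\sigma}$.
> 4. **Return** $\hat q_\tau=\sum_{y\in Y}e^{\Phi(y)+|g_y|^2/4}\sum_a\psi(a)\,\mu_{y,a}$.

The objective in step 2 is strongly concave, since $J'\preceq I/4$. No partition function has to be computed. The factor $e^{|g_y|^2/4}$ adds weight where $\Phi$ is steep, and it helps to produce the negative term in $W$.

In the setting of Theorem 1, delete the diagonal of $J_0$. Write $L=\Gamma\Gamma^\top$ with $\Gamma\in\mathbb R^{n\times d}$, where we may take $d=\operatorname{rank}L$. For $x\in\mathbb Z^d$ with $|x|_\infty\le\sqrt{n\|L\|}+1$, let $\hat q^{\,x}=\hat q_{\tau_0}+\hat q_{\tau_1}$ be built for the model $(J_0,h+\Gamma x)$. The proposal $q$ is the normalization of
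$$\hat q=\sum_xe^{-|x|^2/2}\,\hat q^{\,x}.\tag{2}$$
When $L=0$, this sum has a single term.

## 5 LOWER BOUNDS

No other choice of components, weights or $\alpha$ improves the rates over the whole class.

**Theorem 2.** *(a) For all large even $n$, there is a ferromagnetic model with $\|J\|_F=\sqrt2$ and $h=0$ on which every mixture of $r\le e^{\sqrt n/30}$ products, and every $\alpha\in[0,1]$, give*
$$\gamma^{\rm C}=O(\ln^2n/n)\qquad\text{and}\qquad t_{\rm mix}(1/4)\ge\tfrac1{10}\,n\ln n .$$

*(b) Fix an integer $\ell\ge12$. For all large $n$ divisible by $\ell$, there is a model with $\|J\|_F^2\le\ell$ on which every mixture of $r\le n^{\ell/4-3}$ products, and every $\alpha\in[0,1]$, give $\gamma^{\rm C}=O_\ell(n^{-3/2})$.*

The first model is a weakly coupled perfect matching, whose correlations are spread over too many directions for a small mixture to follow. The second consists of $\ell$ independent critical Curie–Weiss models.

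## 6 CONCLUSION

For Ising models of bounded Frobenius norm and polynomial-size product mixtures, the best worst-case gap of the combined chain is $\Theta(\ln^2n/n)$, and the best worst-case mixing time is $\Theta(n\ln n)$. Our constants grow rapidly with $K$. It remains open whether the greedy semigradient construction of Gotovos et al. attains these rates, and whether Theorem 1(b) holds for general $L$.

## References

- N. Anari, V. Jain, F. Koehler, H. T. Pham, T.-D. Vuong (2022). Entropic independence: optimal mixing of down-up random walks. *STOC*.
- T. Austin (2019). The structure of low-complexity Gibbs measures on product spaces. *Ann. Probab.*
- D. Bakry, F. Barthe, P. Cattiaux, A. Guillin (2008). A simple proof of the Poincaré inequality for a large class of probability measures. *Electron. Commun. Probab.*
- S. Chatterjee (2007). Stein's method for concentration inequalities. *Probab. Theory Related Fields*.
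- R. Eldan, R. Gross (2018). Decomposition of mean-field Gibbs distributions into product measures. *Electron. J. Probab.*
- R. Eldan, F. Koehler, O. Zeitouni (2022). A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Related Fields*.
- R. Gheissari, A. Sinclair (2022). Low-temperature Ising dynamics with random initializations. *STOC*.
- A. Gotovos, H. Hassani, A. Krause, S. Jegelka (2018). Discrete sampling using semigradient-based product mixtures. *UAI*; arXiv:1807.01808.
- F. Koehler, H. Lee, A. Risteski (2022). Sampling approximately low-rank Ising models: MCMC meets variational methods. *COLT*; arXiv:2202.08907.
- F. Koehler, H. Lee, T.-D. Vuong (2024). Efficiently learning and sampling multimodal distributions with data-based initialization. arXiv:2411.09117.
- H. Lee (2024). Parallelising Glauber dynamics. *RANDOM*; arXiv:2307.07131.
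- S. Lee, N. Deb, S. Mukherjee (2025). Fluctuations in random field Ising models. arXiv:2503.21152.
- D. Levin, M. Luczak, Y. Peres (2010). Glauber dynamics for the mean-field Ising model: cut-off, critical power law, and metastability. *Probab. Theory Related Fields*.
- D. Levin, Y. Peres (2017). *Markov Chains and Mixing Times*, 2nd ed. AMS.
- J. S. Liu (1996). Metropolized independent sampling with comparisons to rejection sampling and importance sampling. *Stat. Comput.*
- N. Madras, D. Randall (2002). Markov chain decomposition for convergence rate analysis. *Ann. Appl. Probab.*
- V. Paliy, Y. Sohn (2026). Rapid mixing within a phase for Ising models. arXiv:2610.23777.
- S. Samsonov, E. Lagutin, M. Gabrié, A. Durmus, A. Naumov, E. Moulines (2022). Local-global MCMC kernels: the best of both worlds. *NeurIPS*; arXiv:2111.02702.

## A Proof of Proposition 1

### A.1 Proof of Lemma 3

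If $M=0$, let $\psi$ be the point mass at $0$. Otherwise write $M=\sum_j\lambda_jv_jv_j^\top$ with orthonormal $v_j$ and $\tau<\lambda_j\le1/4$. Then $\operatorname{tr}M\le K^2/\tau$ and $\operatorname{rank}M\le K^2/\tau^2$.

Group the indices greedily into blocks with $\sum\lambda_j\le1/4$. Two consecutive blocks have total weight above $1/4$, so the number of blocks is $k\le8K^2/\tau+1$.

For a sign vector $s$, let $B_s$ be the $k\times n$ matrix with one row $2\sum_{j\in\text{block}}s_j\sqrt{\lambda_j}\,v_j^\top$ per block. The rows are orthogonal and have length at most one, so $\|B_s\|\le1$. Let $s$ be a uniformly random row of a Sylvester–Hadamard matrix of order at most $2\operatorname{rank}M$, truncated to $\operatorname{rank}M$ entries. Its entries are uncorrelated, and therefore
$$\mathbb E_s|B_sz|^2=4z^\top Mz .$$

Define $\psi$ as the law of $a=jB_s^\top\omega$, where $s,\omega,j$ are independent. The vector $\omega$ is uniform on a $\frac14$-net of the unit sphere of $\mathbb R^k$ of size at most $9^k$. The integer $j\in\{0,\dots,\lceil2\sqrt n\rceil\}$ has probability proportional to $2^{-j}$. The support has the claimed size.

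Given $z$, choose $s$ so that $w=B_sz$ satisfies $|w|^2\ge4z^\top Mz$. Take $j=\lceil|w|\rceil$ and a net point with $|j\omega-w|\le1+|w|/4$. Then
$$a\cdot z-\tfrac12|a|^2\ge\tfrac12\big(|w|^2-|j\omega-w|^2\big)\ge\tfrac7{16}|w|^2-1,$$
and $\psi(a)\ge e^{-C/\tau}2^{-|w|}$. This single term of the sum is at least $e^{|w|^2/4-C/\tau}$. ∎

### A.2 Bounds on the mixture

The number of components is as claimed, by Lemma 3 and $|Y|\le Cn^{8K^2}$.

Define $\Phi(y),m_y,g_y$ for all $y\in\mathbb Z^\ell$. The maximizer is interior, so $m_y=\tanh(J'm_y+h+Uy)$. Put $z=\sigma-m_y$ and $\zeta=U^\top\sigma-y$. We have
$$F(\sigma)=\tfrac12\sigma^\top J'\sigma+(h+Uy)\cdot\sigma-\tfrac12|y|^2+\tfrac12|\zeta|^2$$
and $\ln\mu_{m_y}(\sigma)=-\mathrm{Ent}(m_y)+\operatorname{artanh}(m_y)\cdot z$. Expanding around $m_y$ gives
$$F(\sigma)=\Phi(y)+\ln\mu_{m_y}(\sigma)+\tfrac12z^\top J'z+\tfrac12|\zeta|^2.\tag{3}$$

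**Bounding the mass.** Since $J$ has zero diagonal, $\mathrm{dg}(J')=\operatorname{tr}UU^\top\le4K^2$. By (3) and Jensen's inequality under $\mu_{m_y}$,
$$\sum_\sigma e^{F(\sigma)-|U^\top\sigma-y|^2/2}\ge e^{\Phi(y)-2K^2}.$$
Summing over $y\in\mathbb Z^\ell$ gives $\sum_ye^{\Phi(y)}\le CZ$.

Using $m_y$ as a trial point in the definition of $\Phi(y+v)$ gives $\Phi(y+v)\ge\Phi(y)+g_y\cdot v-|v|^2/2$. Hence
$$CZ\ge\sum_{y,v\in\mathbb Z^\ell}e^{\Phi(y+v)-|v|^2/2}\ge\sum_ye^{\Phi(y)+|g_y|^2/4}\sum_ve^{-|v-g_y/2|^2}.$$
The inner sum is at least $e^{-\ell/4}$. So $\hat q_\tau$ has mass at most $CZ$.

**Bounding the ratio.** Given $\sigma$, choose $y\in Y$ nearest to $U^\top\sigma$, so that $|\zeta|\le C$. By Hoeffding's lemma, $\mu_{y,a}(\sigma)\ge\mu_{m_y}(\sigma)e^{a\cdot z-|a|^2/2}$. Also $U^\top z=\zeta-g_y$, so $|g_y|^2\ge\frac12|U^\top z|^2-C$. Keeping only this $y$ in $\hat q_\tau$, and using Lemma 3 and (3),
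$$F-\ln\hat q_\tau\le\frac C\tau+\frac12z^\top Sz-\frac18z^\top(UU^\top+M+N)z .$$
The spectral decomposition gives $|Jz|^2\le Kz^\top(UU^\top+M+N)z+|Sz|^2$. With $T=S/2+S^2/(8K)$, it follows that
$$F-\ln\hat q_\tau\le\frac C\tau+z^\top Tz-\frac{|Jz|^2}{8K}.\tag{4}$$
Here $\|T\|\le\tau$ and $\|T\|_F\le K$. Because $J$ has zero diagonal, $\mathrm{dg}(S)\le\operatorname{tr}(UU^\top+M+N)\le K^2/\tau$, and so $\mathrm{dg}(T)\le C/\tau$.

**Passing to the residual.** Let $\eta=z-\xi=\tanh(J\sigma+h)-\tanh(J'm_y+h+Uy)$. The two arguments differ by $J'z+U\zeta$, and $|J'z|\le|Jz|$. Thus
$$|\eta|\le|Jz|+C,\qquad|J\xi|\le|Jz|+K|\eta|\le2K|Jz|+C .$$
Put $T'=T+64KT^2$. Using $2\eta\cdot T\xi\le64K|T\xi|^2+|\eta|^2/(64K)$ and $\tau\le1/(64K)$,
$$z^\top Tz\le\xi^\top T'\xi+\frac{|\eta|^2}{32K}\le\xi^\top T'\xi+\frac{|Jz|^2}{16K}+C .$$
Since $|J\xi|^2\le8K^2|Jz|^2+C$, inequality (4) becomes
$$F-\ln\hat q_\tau\le C/\tau+\xi^\top T'\xi-\theta|J\xi|^2 .$$
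Let $A$ be $T'$ with its diagonal deleted. This changes the quadratic form by at most $4\,\mathrm{dg}(T')\le C/\tau$. As $\|T'\|\le2\tau$ and $\|T'\|_F\le2K$, the matrix $A$ is $\tau$-flat. ∎

## B Bounds on the Gibbs Sampler

Assume (B). In this section $\mathbb E=\mathbb E_\pi$, $\mathcal D=\mathcal D_\pi$, and $\|f\|_2^2=\mathbb Ef^2$. Let $\mathbb E_i$ and $\mathrm{Var}_i$ condition on all spins but $i$, so that $\mathcal D(f)=\sum_i\mathbb E\,\mathrm{Var}_if$. Let $f_\pm$ be the values of $f$ at $\sigma_i=\pm1$, and put $\partial_if=(f_+-f_-)/2$. Then $f=\mathbb E_if+\xi_i\partial_if$.

Let $p=\tanh(J\sigma+h)$ and $R_{ji}=\partial_ip_j$, so that $|R_{ji}|\le|J_{ij}|$. Flipping spin $i$ changes $\xi$ by $\Delta_i=-2\sigma_i(I-R)e_i$. For symmetric $B$, it changes $\xi^\top B\xi$ by
$$2\Delta_i\cdot B\xi+\Delta_i^\top B\Delta_i.\tag{5}$$
Moreover,
$$\sum_i(\Delta_i\cdot B\xi)^2\le16K^2|B\xi|^2,\qquad\sum_i|\Delta_i^\top B\Delta_i|\le4\big(\mathrm{dg}(B)+2K\|B\|_F+K^2\|B\|\big).\tag{6}$$

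### B.1 Proof of Lemma 1

**Integration by parts.** Let $a_\pm$ be the conditional probabilities of $\sigma_i=\pm1$. Then $\mathbb E_i[\xi_if^2]=2a_+a_-(f_+^2-f_-^2)$ and $\mathrm{Var}_if=a_+a_-(f_+-f_-)^2$. Cauchy–Schwarz gives $a_+a_-(f_++f_-)^2\le\mathbb E_if^2$, so
$$|\mathbb E_i[\xi_if^2]|\le2\sqrt{\mathrm{Var}_if\cdot\mathbb E_if^2}.\tag{7}$$

Write $(B\xi)_i=b_i+\xi_i\kappa_i$, where $b_i=\mathbb E_i(B\xi)_i$ and $\kappa_i=B_{ii}-\sum_jB_{ij}R_{ji}$. We have $\sum_i|\kappa_i|\le\mathrm{dg}(B)+K\|B\|_F$ and $|\kappa|\le2K\|B\|_F$. In particular, $|b|\le|B\xi|+4K\|B\|_F$.

Normalize $\|f\|_2=1$ and put $\delta=\sqrt{\mathcal D(f)}$. Since $b_i$ does not depend on $\sigma_i$, (7) and Cauchy–Schwarz give $|\mathbb E[f^2\,\xi\cdot b]|\le2\delta\,(\mathbb Ef^2|b|^2)^{1/2}$. Therefore
$$|\mathbb E[f^2\xi^\top B\xi]|\le2\delta\Big((\mathbb Ef^2|B\xi|^2)^{1/2}+4K\|B\|_F\Big)+4\,\mathrm{dg}(B)+4K\|B\|_F .$$

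First take $B=A^2$, for which $\|B\|_F\le8K\tau$, $\mathrm{dg}(B)\le4K^2$, and $|B\xi|\le4\tau|A\xi|$. With $x^2=\mathbb Ef^2|A\xi|^2$, we get $x^2\le C\tau\delta(x+1)+C$, and so $x\le C(1+\tau\delta)$. Next take $B=A$. By homogeneity, every $f$ satisfies
$$\mathbb E[f^2|A\xi|^2]\le C\big(\|f\|_2^2+\tau^2\mathcal D(f)\big),\tag{8}$$
$$|\mathbb E[f^2H]|\le C\big(\|f\|_2^2+\|f\|_2\sqrt{\mathcal D(f)}+\tau\mathcal D(f)\big).\tag{9}$$

**Cutting off.** Let $\chi=\min\{1,(2H/t-1)_+\}$ and $g=f\chi$. Since $H\ge t/2$ on the support of $g$, (9) gives
$$\tfrac t2\|g\|_2^2\le(C+\tfrac t8)\|g\|_2^2+C(\tfrac1t+\tau)\mathcal D(g).$$
For large $t_0$, this yields $\|g\|_2^2\le C(t^{-2}+\tau/t)\mathcal D(g)$.

To bound $\mathcal D(g)$, note that $|g_+-g_-|\le|f_+-f_-|+2\min(|f_+|,|f_-|)\,|\partial_i\chi|$. Hence
$$\mathrm{Var}_ig\le2\,\mathrm{Var}_if+2(\partial_i\chi)^2\,\mathbb E_if^2 .$$
By (5) and (6), $\sum_i(\partial_i\chi)^2\le Ct^{-2}(1+|A\xi|^2)$. Together with (8), this gives $\mathcal D(g)\le C\mathcal D(f)+Ct^{-2}\|f\|_2^2$.

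Finally, $\|f\|_2^2\le\|g\|_2^2+\mathbb E[f^2\mathbf 1_{H\le t}]$. Substitute the bounds on $\|g\|_2^2$ and $\mathcal D(g)$. For large $t_0$, the coefficient of $\|f\|_2^2$ on the right is at most $1/2$, and we absorb that term on the left. ∎

### B.2 Proof of Lemma 2

We take $C_1\ge\max\{1,t_0\}$. Since $W\le H$, Lemma 1 with $f=1$ gives $\pi(\mathcal G)\ge1/2$.

Let $B=A+\Lambda A^2$ and $V=\xi^\top B\xi=H+\Lambda|A\xi|^2$. Since $\Lambda\|A\|\le1$, we have $|B\xi|\le2|A\xi|$. Also $\mathrm{dg}(B)+\|B\|_F\le C$ and $V\le Cn$.

The mean value theorem and $|\tanh''|\le1$ give $|R_{ji}-(1-p_j^2)J_{ij}|\le2J_{ij}^2$. Thus $|R\xi|\le|J\xi|+4K^2$.

Once selected, spin $i$ flips with probability $\sigma_i\xi_i/2$, and $\sum_i(\sigma_i\xi_i/2)\Delta_i=-\xi+R\xi$. By (5) and (6),
$$\begin{aligned}n(P^{\rm G}V-V)&\le-2V+4|A\xi|\,(|J\xi|+4K^2)+C\\&\le-2V+\theta|J\xi|^2+\Lambda|A\xi|^2+C\\&=-V-W+C .\end{aligned}$$
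For large $C_1$, we obtain $P^{\rm G}V\le(1-1/n)V$ outside $\mathcal G$.

Outside $\mathcal G$ we also have $V\ge C_1+|A\xi|^2$, while one flip changes $V$ by at most $C(1+|A\xi|)$. Enlarging $C_1$, we ensure that $V\ge0$ at every neighbor of a state outside $\mathcal G$. So $\bar V=V\mathbf 1_{\mathcal G^c}$ satisfies
$$P^{\rm G}\bar V\le(1-1/n)\bar V\quad\text{and}\quad1\le\bar V\le Cn\qquad\text{on }\mathcal G^c .$$
For the lazy chain, the contraction factor is $1-\alpha/n$. Iterate this for the chain stopped on $\mathcal G$, and apply Markov's inequality. ∎

## C Proof of Theorem 1

Let $F_x(\sigma)=\frac12\sigma^\top J_0\sigma+(h+\Gamma x)\cdot\sigma$. The range of $x$ in (2) contains a lattice point nearest to $\Gamma^\top\sigma$, so
$$\sum_xe^{-|x|^2/2}e^{F_x(\sigma)}=e^{F(\sigma)}\sum_xe^{-|\Gamma^\top\sigma-x|^2/2}\in\big[ce^{F(\sigma)},\,Ce^{F(\sigma)}\big].\tag{10}$$
By Proposition 1, $\hat q$ has mass at most $CZ$. It has the stated number of components because $e^{C_0/\tau_1}=n^{1/4}$.

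**Part (a).** Apply Proposition 1 and Lemma 1 to the model $F_x$, with $\tau=\tau_1$ and $t=\frac14\ln n$. On $\{H\le t\}$, the measure $\nu_x=e^{F_x}$ is at most $\sqrt n\,\hat q^{\,x}$. Hence
$$\sum_\sigma\nu_xf^2\le\frac C{\ln^2n}\mathcal D_{\nu_x}(f)+2\sum_\sigma\min\{\nu_x,\sqrt n\,\hat q^{\,x}\}f^2 .$$
The functions $ab/(a+b)$ and $\min\{a,b\}$ are nondecreasing, concave and homogeneous of degree one, and thus superadditive. We may therefore sum over $x$ with weights $e^{-|x|^2/2}/Z$, as in mixture decomposition arguments (cf. Madras and Randall, 2002). With $\pi'=\min\{\pi,\sqrt n\,q\}$, (10) gives
$$\mathbb E_\pi f^2\le\frac{Cn}{\ln^2n}\mathcal E^{\rm G}(f)+C\sum_\sigma\pi'f^2.\tag{11}$$

Taking $f=1$ shows that $\pi'(\Omega)\ge c$. Let $\bar f$ be the mean of $f$ under the normalization of $\pi'$. The right side of (1) is at least $\pi'(\sigma)\pi'(\sigma')/\sqrt n$, so
$$\mathcal E^{\rm M}(f)\ge\frac{\pi'(\Omega)}{\sqrt n}\sum_\sigma\pi'(f-\bar f)^2 .$$
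Applying (11) to $f-\bar f$, we conclude that
$$\mathrm{Var}_\pi f\le\frac{Cn}{\ln^2n}\mathcal E^{\rm G}(f)+C\sqrt n\,\mathcal E^{\rm M}(f)\le\frac{Cn}{\ln^2n}\mathcal E^{\rm C}(f).$$

**Part (b).** Let $w=\pi/q$, and let $\mathcal G$ be the set of Lemma 2 for the matrix $A$ associated with $\hat q_{\tau_0}$. Proposition 1 gives $w\le C_2$ on $\mathcal G$, for a constant $C_2\ge1$. Write $\pi_{\mathcal G}=\pi(\cdot\mid\mathcal G)$.

From $\sigma$, a global step proposes and accepts $\sigma'$ with probability $a_\sigma(\sigma')=\min\{q(\sigma'),\pi(\sigma')/w(\sigma)\}$. We have $a_\sigma(\Omega)\le\min\{1,1/w(\sigma)\}$, and $a_\sigma\ge\pi/\max\{C_2,w(\sigma)\}$ on $\mathcal G$. Hence
$$a_\sigma\ge\frac{a_\sigma(\Omega)}{2C_2}\,\pi_{\mathcal G}\quad\text{for all }\sigma,\qquad a_\sigma(\Omega)\ge\frac1{2C_2}\quad\text{for }\sigma\in\mathcal G.\tag{12}$$

Let $\mathcal T$ be the time of the first accepted proposal, and let $t_1=\lceil C_3n\ln n\rceil$ with $C_3$ large. By Lemma 2, with probability at least $1/2$ the combined chain has accepted a proposal or entered $\mathcal G$ before time $t_1$. By (12), $\mathbb P_\sigma(\mathcal T\le t_1)\ge c$ for every $\sigma$, and
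$$(P^{\rm C})^{2t_1}(\sigma,\cdot)\ge\frac1{2C_2}\sum_{s\le t_1}\mathbb P_\sigma(\mathcal T=s)\,\pi_{\mathcal G}(P^{\rm C})^{2t_1-s}.\tag{13}$$

The chain $P^{\rm C}$ has nonnegative spectrum. Indeed, $P^{\rm G}$ is an average of orthogonal projections. The matrix $\pi(\sigma)P^{\rm M}(\sigma,\sigma')$ is a nonnegative diagonal plus the positive semidefinite kernel $\pi(\sigma)\pi(\sigma')\min\{1/w(\sigma),1/w(\sigma')\}$ (cf. Liu, 1996).

Since $\pi_{\mathcal G}\le2\pi$, part (a) shows that each $\pi_{\mathcal G}(P^{\rm C})^{2t_1-s}$ in (13) is within $(1-\gamma^{\rm C})^{t_1}\le1/4$ of $\pi$ in total variation. So every row of $(P^{\rm C})^{2t_1}$ dominates $c$ times a distribution within $1/4$ of $\pi$. Any two rows are then at distance at most $1-c/2$. The maximal distance between rows is submultiplicative, which proves (b).

**Part (c).** If $J_0=0$, Algorithm 1 returns $e^{F_x}$ exactly. By (10), $q\ge c\pi$. Thus $P^{\rm C}(\sigma,\cdot)\ge c\pi$ for every $\sigma$, which gives both claims. ∎

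## D Proof of Theorem 2

### D.1 The matching model

Let $n=2k$, $s_j=\sigma_{2j-1}\sigma_{2j}$, $X=k^{-1/2}\sum_js_j$, and $\pi\propto e^X$. Then $\|J\|_F^2=2$.

Let $u$ be the uniform distribution on $\Omega$, and let $u_x=u(\cdot\mid X=x)$. Let $\nu_\rho=u\prod_j(1+\rho s_j)$, under which the $s_j$ are independent with mean $\rho$. Since $\cosh(k^{-1/2})^k\le2$, we have $\pi\ge ue^X/2$.

**Lemma D1.** *Let $n$ be large, and let $q$ be a mixture of $r\le e^{\sqrt n/30}$ products. For every value $x$ of $X$ in $\mathcal I=[8\ln n,\sqrt k/2]$,*
$$\mathbb E_{u_x}\min\{1,q/\pi\}\le3n^{-3}.$$

*Proof.* Put $\rho=x/\sqrt k\le1/2$. A binomial distribution with an integer mean has its mode at the mean. So $\nu_\rho(X=x)\ge1/(k+1)$, and $u_x\le n\nu_\rho$.

Every product distribution satisfies
$$\mathbb E_{\nu_\rho}[\mu_m/u]=\prod_j(1+\rho\,m_{2j-1}m_{2j})\le e^{\rho|m|^2/2}.\tag{14}$$
For a second bound, write $\sqrt{1+m_i\sigma_i}=a_i+b_i\sigma_i$. Then $a_i^2+b_i^2=1$ and $2a_ib_i=m_i$, so $b_i^2\ge m_i^2/4$. A matched pair $i,i'$ contributes to $\mathbb E_{\nu_\rho}\sqrt{\mu_m/u}$ the factor
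$$a_ia_{i'}+\rho\,b_ib_{i'}\le1-\tfrac{1-\rho}2(b_i^2+b_{i'}^2).$$
Hence
$$\mathbb E_{\nu_\rho}\sqrt{\mu_m/u}\le e^{-|m|^2/16}.\tag{15}$$

Let $q_0$ be the part of $q$ formed by the components with $|m|^2\le\sqrt k$. On $\{X=x\}$,
$$\min\{1,q/\pi\}\le2e^{-x}q_0/u+\sum_{|m|^2>\sqrt k}\sqrt{\mu_m/u},$$
where the sum runs over the other components. By (14) and (15), the expectation under $u_x$ is at most $n(2e^{-x/2}+re^{-\sqrt k/16})\le3n^{-3}$. ∎

**Bounding the spectral gap.** Take $f=e^{\lambda X/2}$ with $\lambda=20\ln n$. Expanding $\ln\cosh$ gives $(\mathbb E_\pi f)^2/\mathbb E_\pi f^2=e^{-\lambda^2/4+o(1)}$, so $\mathrm{Var}_\pi f\ge\frac12\mathbb E_\pi f^2$. One flip changes $\ln f$ by $\lambda/\sqrt k$, so
$$\mathcal E^{\rm G}(f)\le\tfrac12\big(e^{\lambda/\sqrt k}-1\big)^2\,\mathbb E_\pi f^2=O(\ln^2n/n)\,\mathbb E_\pi f^2 .$$
Since $f>0$, we have $(f(\sigma)-f(\sigma'))^2\le f(\sigma)^2+f(\sigma')^2$. Then (1) gives
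$$\mathcal E^{\rm M}(f)\le\sum_\sigma f^2\min\{\pi,q\}=\mathbb E_\pi f^2\cdot\mathbb E_{\nu_\rho}\min\{1,q/\pi\},\qquad\rho=\tanh\frac{\lambda+1}{\sqrt k}.$$
Under this $\nu_\rho$, the mean of $X$ is $\lambda+1-o(1)$, and Hoeffding's inequality gives $\nu_\rho(X\notin\mathcal I)\le n^{-3}$. As $\nu_\rho$ is a mixture of the $u_x$, Lemma D1 bounds the last expectation by $4n^{-3}$. Thus $\gamma^{\rm C}=O(\ln^2n/n)$.

**Bounding the mixing time.** Start the lazy Gibbs chain $(Y_t)$ from $u_{x_0}$, where $x_0\in[\sqrt k/5,\sqrt k/4]$. Let $t\le t_*=\lfloor\frac k4\ln k\rfloor$. The law of $Y_t$ is invariant under permuting the pairs and under flipping both spins of a pair. It is therefore a mixture of the $u_x$.

At each step, with probability $\alpha$, a uniformly chosen $s_j$ is replaced by an independent sign of mean $\tanh(k^{-1/2})$. Writing $\bar x=\sqrt k\tanh(k^{-1/2})\in[0,1]$, we get
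$$\mathbb EX(Y_t)=\bar x+(x_0-\bar x)(1-\alpha/k)^t\in\big[k^{1/4}/6,\ \sqrt k/4\big],$$
and the same holds conditionally on $Y_0$. Changing one of the $t$ independent updates changes $X(Y_t)$ by at most $4/\sqrt k$. By McDiarmid's inequality, a deviation of $k^{1/4}/12$ has probability at most $2e^{-\sqrt k/(288\ln k)}$. So $\mathbb P(X(Y_t)\notin\mathcal I)\le n^{-3}$ for large $n$.

A proposal from $\sigma$ is accepted with probability at most $\min\{1,q(\sigma)/\pi(\sigma)\}$. By Lemma D1, the combined chain agrees with $(Y_t)$ up to time $t_*$, except with probability at most $4t_*n^{-3}=o(1)$. At time $t_*$ it thus has $X\ge8\ln n$ with probability $1-o(1)$, whereas $\pi(X\ge8\ln n)=o(1)$. Hence $t_{\rm mix}(1/4)>t_*\ge\frac1{10}n\ln n$. This proves part (a). ∎

### D.2 Critical blocks

Split the spins into $\ell$ blocks of size $k=n/\ell$, with sums $X_1,\dots,X_\ell$. Let $\pi\propto\exp(\sum_bX_b^2/(2k))$, so that $\|J\|_F^2\le\ell$. Constants here may depend on $\ell$.

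The $X_b$ are independent, and a value $j$ has weight $\omega_j=2^{-k}\binom k{(k+j)/2}e^{j^2/(2k)}$. Stirling's formula gives $\omega_j=\Theta(k^{-1/2})e^{-\Theta(j^4/k^3)}$ for $|j|\le k/2$, and $\omega_j\le e^{-ck}$ otherwise. So $\sum_j\omega_j\ge ck^{1/4}$, and every value has probability at most $Ck^{-3/4}$. In particular, $\mathrm{Var}_\pi X_1\ge ck^{3/2}$.

For each component of $q$, consider the event that every $X_b$ lies within $\sqrt k\ln k$ of its mean under that component. This event has $\pi$-probability at most $(Ck^{-1/4}\ln k)^\ell$. By Hoeffding's inequality, the component gives its complement probability at most $2\ell e^{-(\ln k)^2/2}$. Splitting the sum over the union of these events and its complement,
$$\sum_\sigma\min\{\pi,q\}\le r\,(Ck^{-1/4}\ln k)^\ell+2\ell e^{-(\ln k)^2/2}=o(n^{-2}).$$
By (1), $\mathcal E^{\rm M}(X_1)\le2k^2\sum_\sigma\min\{\pi,q\}=o(1)$. Also $\mathcal E^{\rm G}(X_1)\le2$. Dividing by the variance gives $\gamma^{\rm C}=O_\ell(n^{-3/2})$, which proves part (b). ∎
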